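\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcounter{protocol}
\makeatletter
\newenvironment{protocol}[1][htb]{%
  \let\c@algorithm\c@protocol
  \renewcommand{\ALG@name}{Protocol}
  \begin{algorithm}[#1]%
  }{\end{algorithm}
}
\makeatother

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\QR}{\mathrm{QC}^{\mathrm{rand}}}
\newcommand{\QD}{\mathrm{QC}^{\mathrm{det}}}
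\newcommand{\out}{\mathrm{out}}
\newcommand{\probe}{\mathrm{probe}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\ind}[1]{\mathbf{1}(#1)}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}

\title{Constant Distortion with $\cO(\log n)$ Value Queries\\ under Arbitrarily Many Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
We study how many value queries are needed to elect an alternative of nearly maximum social welfare, once $n$ agents have reported their rankings of $m$ alternatives. It is known that $\cO(\log m)$ queries per agent give constant \textit{distortion}, that is, a constant approximation of the optimal welfare. When the alternatives are allocations, schedules or partitions, however, $\log m$ can be polynomial in $n$ or larger. The best known guarantee that does not involve $m$ is distortion $\cO(\log n)$ with $\cO(\log n)$ queries per agent.

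We show that constant distortion needs no dependency on $m$. For every fixed $\epsilon>0$, we give a randomized mechanism with distortion $2+\epsilon$ that asks each agent $\cO(\log n)$ queries, for any number of alternatives and any nonnegative valuations. Both quantities are optimal: every constant distortion requires $\Omega(\log n)$ queries, and every constant below $2$ requires $\Omega(\log m)$ queries even with two agents. We also obtain distortion $2+\epsilon$ deterministically, with $\cO(\log^2 n)$ queries. Our mechanisms adapt an idea of Shao, Blum and Montasser from strategic classification, where an unknown personal threshold in a known ordering is probed at a random quantile.
\end{abstract}

\section{Introduction}
Distortion measures the welfare that is lost when a collective decision is based on rankings instead of numerical values~\citep{PR06}. For example, the members of a department may be able to say which of two teaching schedules they prefer, and yet find it hard to say by how much. Rankings alone cannot tell a mild preference from a strong one, and the loss can be large. \citet{ABFV21} proposed to supplement the rankings with a few \textit{value queries}, each asking one agent for her value of one alternative. They asked how many queries per agent are needed for constant distortion, and suggested that randomization might lower this number.

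In terms of the number $m$ of alternatives, the deterministic answer is now known to be $\Theta(\log m)$~\citep{CF24,AFV26}. This is a small number in an election with a list of candidates. It need not be small when the alternatives are combinatorial. There are $n^d$ ways to divide $d$ goods among $n$ agents, and $2^{\Theta(n\log n)}$ ways to split the agents into teams, so the bound becomes $\cO(d\log n)$ or $\cO(n\log n)$ queries for every agent. For one-sided matching, where $m=n!$, a greedy mechanism achieves distortion $2+\epsilon$ with only $\cO(\log n)$ queries~\citep{AFV26}, but it relies on the structure of matchings. For general alternatives, \citet{ES25} achieve distortion $\cO(k\cdot n^{1/k})$ with $k$ queries regardless of $m$. No choice of $k$ brings this bound below order $\log n$. These results leave open whether a number of queries logarithmic, or even polylogarithmic, in $n$ suffices for constant distortion in general. We show that $\cO(\log n)$ randomized queries do.

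Our starting point is the work of \citet{SBM23} on strategic classification. There, an agent can move her features within a ball whose radius is personal and unknown. Her distances to the hypotheses put them in an order that the learner can compute, and her radius cuts this order at a hidden place. Hence one bit of feedback, taken at a quantile of the version space, speaks for a whole prefix or suffix of the hypotheses. Their PAC learner chooses the scale of the quantile at random among logarithmically many options, and draws its output from a uniformly random round. Voting has the same structure. An agent's ranking is a known order, and the alternatives that she values above a given level form a hidden prefix of it.

The analysis of \citet{SBM23} measures progress by the logarithm of the size of the version space, which in our setting would be $\log m$. We keep their way of probing and measure progress on the side of the agents instead. Each agent has a personal budget, which determines how deep into her ranking she is probed. The version space is replaced by a lottery that is recomputed in every round to fit these personal depths. Budgets start at a $1/n$ fraction of the largest value and change multiplicatively, and this is where $\log n$ takes the place of $\log m$.

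\paragraph{Related work}
The closest work is on the trade-off between queries and distortion. \citet{ABFV21} achieved constant distortion with $\cO(\log^2 m)$ queries per agent, and \citet{ABFV22} did the same for one-sided matching with $\cO(\log^2 n)$ queries. \citet{ABFV24} studied two-query mechanisms and connected them to stable committees. \citet{ES25} obtained distortion $\cO(k\min\{n,m\}^{1/k})$ with $k$ queries, which is optimal among deterministic mechanisms for constant $k$. \citet{CF24} proved that deterministic mechanisms need $\Omega(\log m)$ queries for constant distortion, and gave a randomized mechanism with $\cO(\log m)$ queries and distortion $\cO(\log m)$.

The state of the art is due to \citet{AFV26}. For voting, they achieve distortion $1+\epsilon$ deterministically with $\cO(\log m)$ queries, using weights on the alternatives to guide the search in each ranking. For matching, they give the greedy mechanism mentioned above, and prove that even randomized mechanisms need $\Omega(\log n)$ queries for constant distortion. Our main theorem extends their matching guarantee to every social choice problem, at the price of randomization. Other variants include yes/no threshold queries in matching~\citep{MML21} and value queries in stable matching~\citep{FK26}. See \citet{AFSV21} for a survey of distortion.

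We borrow several tools. The minimax argument behind our lotteries is the one used for maximal lotteries~\citep{Fis84} and stable lotteries~\citep{CJMW20}. \citet{CLRVW25} applied it with convex functions of the rank, and \citet{EKPS22} used stable lotteries to bound distortion without queries. Reweighting the agents multiplicatively is in the spirit of boosting~\citep{FS97}. To choose the scale of each probe, we use the minimax bandit algorithm of \citet{AB09}, in the mirror descent form of \citet{ABL14}. Our two lower bounds adapt constructions of \citet{AFV26} and \citet{FK26}. The upper bounds are our contribution.

\section{Model}\label{sec:model}
\paragraph{Voting with value queries}
There are $n\geq 2$ agents and a finite set $A$ of $m$ alternatives. Agent $i\in[n]$ has a valuation $v_i:A\to\R_{\geq 0}$, on which we impose no normalization. She also has a strict ranking $\succ_i$ of $A$ that is consistent with it, meaning that $a\succ_i b$ implies $v_i(a)\geq v_i(b)$. We write $a\succeq_i b$ if $a\succ_i b$ or $a=b$. The social welfare of $a$ is $\SW(a):=\sum_i v_i(a)$, and $\OPT:=\max_a \SW(a)$. A $k$-query mechanism interacts with the agents as follows.

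\begin{protocol}[H]
\caption{Mechanism-Agent Interaction with $k$ queries per agent}\label{prot:interaction}
\begin{algorithmic}[1]
\STATE The environment fixes valuations and consistent rankings, and reveals the rankings.
\STATE The mechanism adaptively picks pairs $(i,a)$ and observes $v_i(a)$. No agent is picked more than $k$ times.
\STATE The mechanism outputs an alternative $a_\out\in A$.
\end{algorithmic}
\end{protocol}

A randomized mechanism may randomize both its queries and its output. The limit of $k$ queries must hold for every realization of its randomness.

\begin{definition}
A mechanism has distortion at most $D$ if $\OPT\leq D\cdot\E[\SW(a_\out)]$ for all valuations and all consistent rankings.
\end{definition}

\begin{definition}
The query complexity of distortion $D$, denoted $\QR(n,D)$, is the smallest $k$ such that for every $m$, some randomized $k$-query mechanism has distortion at most $D$ on $n$ agents and $m$ alternatives. It is $\infty$ if no such $k$ exists. We define $\QD(n,D)$ in the same way for deterministic mechanisms.
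\end{definition}
Clearly $\QR(n,D)\leq\QD(n,D)$.

\paragraph{Quantiles and probes}
A \textit{lottery} $p$ is a probability distribution over $A$. The \textit{quantile} of alternative $a$ for agent $i$ is
\[
q_i(a,p):=p(\{b\in A\mid b\succeq_i a\})\,,
\]
so better alternatives have smaller quantiles. For a level $\theta>0$, the set $\{b\mid v_i(b)\geq\theta\}$ is a prefix of $\succ_i$. We call its mass the \textit{cut},
\[
c_i(\theta,p):=p(\{b\in A\mid v_i(b)\geq\theta\})\,.
\]
The mechanism knows the quantiles but not the cuts.

For $q>0$, we define the operation $\probe(i,p,q,\theta)$, which uses at most one query. If $q>1$, it returns $0$. Otherwise, it queries agent $i$ on her highest-ranked alternative $b$ with $q_i(b,p)\geq q$, and returns $\ind{v_i(b)\geq\theta}$. This $b$ lies in the prefix exactly when the prefix has mass at least $q$. Therefore
\begin{equation}\label{eq:probe}
\probe(i,p,q,\theta)=\ind{q\leq c_i(\theta,p)}\,.
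\end{equation}
We say that a probe \textit{succeeds} if it returns $1$.

\section{Overview of Results}\label{sec:overview}
Binary search finds the place where an agent's values fall below a given level with about $\log_2 m$ queries. The known constant-distortion mechanisms for general voting~\citep{ABFV21,AFV26} are built on searches of this kind, and their cost grows with $m$. A mechanism with $o(\log m)$ queries per agent cannot in general find even one such place. We ask whether it has to.
\begin{center}
\textbf{\textit{Do $\cO(\log n)$ queries per agent suffice for constant distortion,\\ no matter how many alternatives there are?}}
\end{center}
The answer is yes, and the constants that can be achieved have a sharp threshold at $2$.
\begin{itemize}[leftmargin=*]
\item Distortion above $2$, randomized mechanisms: Algorithm~\ref{alg:rand} achieves distortion $2+\epsilon$ with $\cO(\epsilon^{-3}\log(n/\epsilon))$ queries per agent. After the first query, it uses only one bit of each answer. A matching lower bound gives $\QR(n,D)=\Theta(\log n)$ for every constant $D>2$.
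\item Distortion above $2$, deterministic mechanisms: Algorithm~\ref{alg:det} achieves distortion $2+\epsilon$ with $\cO(\log^2 n)$ queries for fixed $\epsilon$, and with $\cO(\log n)$ queries when the values are binary. We do not close the gap between $\log n$ and $\log^2 n$ for deterministic mechanisms.
\item Distortion below $2$: Every mechanism needs $\Omega(\log m)$ queries, already for two agents. Hence $\QR(n,D)=\infty$ for $D<2$.
\end{itemize}
Table~\ref{tab:res} compares these bounds with what was known.

\begin{table}[htb]
\centering
{\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
distortion & mechanisms & previous upper bound & this work\\\hline
constant $D>2$ & randomized & $\cO(\log m)$ & $\Theta(\log n)$ (Thms~\ref{thm:rand}, \ref{thm:lb-n})\\\hline
constant $D>2$ & deterministic & $\cO(\log m)$ & $\cO(\log^2 n)$ (Thm~\ref{thm:det}), $\Omega(\log n)$ (Thm~\ref{thm:lb-n})\\\hline
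constant $D\in(1,2)$ & both & $\cO(\log m)$ & $\Omega(\log m)$ for all $n\geq 2$ (Thm~\ref{thm:lb-m})\\\hline
\end{tabular}}
\caption{Queries per agent. The previous upper bounds are from \citet{AFV26}. Bounds in terms of $n$ are worst case over $m$. With $\cO(\log n)$ queries and unrestricted $m$, the best previous distortion was $\cO(\log n)$~\citep{ES25}.}
\label{tab:res}
\end{table}

\section{Distortion Above 2}
Fix $\epsilon\in(0,1]$ and let $\delta:=\epsilon/21$. Both of our mechanisms begin by querying every agent on her favorite alternative. Let $V$ be the largest answer, so that $v_i(a)\leq V\leq\OPT$ for all $i$ and $a$. If $V=0$, every output is optimal, so we assume $V>0$. We define $L$ \textit{levels} $\theta_j$ and their \textit{widths} $w_j$ by
\begin{equation}\label{eq:levels}
L:=1+\ceil{\log_{1+\delta}(n/\delta)},\qquad \theta_j:=V(1+\delta)^{-(j-1)},\qquad w_j:=\theta_j-\theta_{j+1}\qquad(j\in[L])\,,
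\end{equation}
where $\theta_{L+1}:=0$. Note that $L=\cO(\epsilon^{-1}\log(n/\epsilon))$.

\subsection{Balanced Lotteries}
Suppose that each pair of an agent $i$ and a level $j$ has a \textit{scale} $s_{ij}>0$, and that we probe at level $\theta_j$ and at a uniformly random quantile in $(0,s_{ij}]$. By Eq~\eqref{eq:probe}, the probe succeeds with probability
\begin{equation}\label{eq:mu}
\mu_{ij}:=\min\left\{1,\frac{c_i(\theta_j,p)}{s_{ij}}\right\}\,.
\end{equation}
A failed probe says nothing about the alternatives ranked above the probed one. We therefore want a lottery under which no alternative lies above too many probes. Write $(z)_+:=\max\{z,0\}$.

\begin{definition}
A lottery $p$ is balanced for the scales $s=(s_{ij})$ if for every $a\in A$,
\begin{equation}\label{eq:balanced}
\sum_{i=1}^n\sum_{j=1}^L 2w_j\left(1-\frac{q_i(a,p)}{s_{ij}}\right)_+\leq\sum_{i=1}^n\sum_{j=1}^L w_js_{ij}\,.
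\end{equation}
\end{definition}

\begin{lemma}\label{lmm:exist}
For all rankings and all positive scales, a balanced lottery exists.
\end{lemma}
Condition~\eqref{eq:balanced} involves no unknown values. With one auxiliary variable for each positive part, it is a linear program in $\cO(nmL)$ variables. Our algorithms select a solution by any fixed rule.

The next lemma reduces our task to finding good scales. They should be large enough that probes succeed at most about half of the time, and small enough that the right-hand side of Eq~\eqref{eq:balanced} is comparable to a welfare that we can achieve. Both properties are needed only on average over the rounds.

\begin{lemma}\label{lmm:welfare}
For $t\in[T]$, let $s^t$ be possibly random scales, let $p^t$ be balanced for $s^t$, and let $\mu^t_{ij}$ be given by Eq~\eqref{eq:mu}. Suppose that for some number $Z$,
\begin{enumerate}[label=(\roman*)]
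\item $\frac1T\sum_{t}\E[\mu^t_{ij}]\leq\frac12+2\delta$ for every $i\in[n]$ and $j\in[L]$, and
\item $\frac1T\sum_{t}\E\big[\sum_{i,j}w_js^t_{ij}\big]\leq 2Z+\delta V$.
\end{enumerate}
Then $\OPT\leq(2+\epsilon)Z$.
\end{lemma}
The reason is that each pair $(i,j)$ with $\theta_j\leq v_i(a)$ contributes at least $2w_j(1-\mu_{ij})$ to the left-hand side of Eq~\eqref{eq:balanced}. By (i), this is nearly $w_j$ or more on average, and these widths add up to nearly $\SW(a)$. Lemmas~\ref{lmm:exist} and~\ref{lmm:welfare} are proved in Appendix~\ref{app:balanced}.

\subsection{Randomized Mechanisms}
\paragraph{Upper bound}
Each agent $i$ holds a \textit{budget} $B_i$ and a distribution $\pi_i$ over the levels. The budget is divided among the levels according to $\pi_i$, and this division sets the scales. In each round the agent is probed once, at a level drawn from the same $\pi_i$. We call the resulting mechanism Personalized Probing and describe it in Algorithm~\ref{alg:rand}.

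\begin{theorem}\label{thm:rand}
For any $\epsilon\in(0,1]$, any $n$ and any $m$, Personalized Probing has distortion at most $2+\epsilon$ and makes $\cO(\epsilon^{-3}\log(n/\epsilon))$ queries per agent.
\end{theorem}

\begin{algorithm}[H]\caption{Personalized Probing}\label{alg:rand}
\begin{algorithmic}[1]
\STATE Query each agent on her favorite alternative and define the levels by Eq~\eqref{eq:levels}.
\STATE Let $T=\ceil{8L/\delta^2}$ and $\beta=\sqrt{2/T}$. Initialize $B_i^1=V/n$ and $\pi^1_{ij}=1/L$ for all $i,j$.
\FOR{$t=1,\ldots,T$}
\STATE let $s^t_{ij}=B^t_i\pi^t_{ij}/w_j$ for all $i,j$, and compute a lottery $p^t$ that is balanced for $s^t$.\label{line:scales}
\FOR{each agent $i$}
\STATE draw $J\sim\pi_i^t$ and $U\sim\Unif((0,1])$ independently, and let $Y_i^t=\probe(i,p^t,Us^t_{iJ},\theta_J)$;\label{line:probe}
\STATE let $B_i^{t+1}=B_i^t\,(1+\delta(2Y_i^t-1))$;\label{line:budget}
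\STATE let $z_j=(\pi^t_{ij})^{-1/2}+\beta(1-Y_i^t)\ind{J=j}/\pi^t_{ij}$ for all $j$;\label{line:bandit1}
\STATE let $\pi^{t+1}_{ij}=(z_j-\lambda)^{-2}$ for all $j$, where $\lambda\in[0,\min_j z_j)$ makes these sum to $1$.\label{line:bandit2}
\ENDFOR
\ENDFOR
\STATE draw $\tau\sim\Unif([T])$ and \textbf{output} $a_\out\sim p^\tau$.
\end{algorithmic}
\end{algorithm}

Three observations explain the guarantee. First, a budget grows after a success and shrinks after a failure (line~\ref{line:budget}). It starts at $V/n$ and its expectation never exceeds $2V$. So over a large multiple of $\log n$ rounds, an agent's probes cannot succeed much more than half of the time.

Second, condition (i) of Lemma~\ref{lmm:welfare} asks for this at every level separately, including the levels that are rarely probed. Lines~\ref{line:bandit1}--\ref{line:bandit2} run a bandit algorithm whose arms are the levels and whose reward is success. If some level had a success rate well above one half, the bandit algorithm would achieve such a rate too, contradicting the first observation. This takes only $\cO(L/\delta^2)$ rounds, which for fixed $\epsilon$ is a constant number per level.

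Third, the distribution $\pi_i$ is used both to divide the budget and to draw the level. As a result,
\[
\E[B_i^tY_i^t\mid\text{past}]=\sum_j w_js^t_{ij}\mu^t_{ij}\leq\sum_j w_j\,c_i(\theta_j,p^t)\leq\E_{a\sim p^t}[v_i(a)]\,.
\]
The growth of a budget is thus paid for by value that the agent gets from the lottery. This gives condition (ii) with $Z=\E[\SW(a_\out)]$. The full proof is in Appendix~\ref{app:rand}.

Each round solves one linear program and $n$ equations in one variable. Apart from learning $V$, the mechanism only asks questions of the form ``is your value for $b$ at least $\theta$?''. If $V$ is known, for instance when every agent's top value is normalized to $1$, then $\cO(\log n)$ yes/no answers per agent suffice.

Since Theorem~\ref{thm:rand} does not involve $m$, it applies to combinatorial problems directly.
\begin{corollary}\label{cor:comb}
Suppose that each agent $i$ has a nonnegative valuation on a finite set $X_i$ of options and reports a consistent ranking of $X_i$. Let $A\subseteq X_1\times\cdots\times X_n$ be any known nonempty set of feasible outcomes. For fixed $\epsilon>0$, $\cO(\log n)$ value queries per agent suffice to select an outcome with expected welfare at least $\OPT/(2+\epsilon)$.
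\end{corollary}
To see this, let agent $i$ rank the outcomes by their $i$-th coordinates, with ties broken in a fixed order. A query on an outcome is then a query on an option. Examples include the allocation of goods under arbitrary valuations on bundles, coalition formation, and matching under arbitrary side constraints. The corollary concerns queries only, as the linear programs grow with $|A|$.

\paragraph{Lower bound}
One-sided matching is a special case of the setting of Corollary~\ref{cor:comb}, so the randomized lower bound of \citet{AFV26} already shows that $\Omega(\log n)$ queries are necessary. For completeness, Appendix~\ref{app:lb-n} proves the following statement with a simplified form of their construction.
\begin{theorem}\label{thm:lb-n}
For any $D\geq1$, let $R=\ceil{6D}$. Then $\QR(n,D)\geq\frac{\floor{\log_R n}}{6D}-1$.
\end{theorem}
\begin{corollary}
For every constant $D>2$, we have $\QR(n,D)=\Theta(\log n)$.
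\end{corollary}

\subsection{Deterministic Mechanisms}
Without randomness, we give every pair $(i,j)$ its own budget and estimate every $\mu_{ij}$ in every round. We also cannot sample the output from a lottery. Instead, let $\underline v_i(a)$ be the largest value that agent $i$ has reported for an alternative $b$ with $a\succeq_i b$, or $0$ if there is none. Then $\underline v_i(a)\leq v_i(a)$, and we maximize the sum of these lower bounds.

\begin{theorem}\label{thm:det}
For any $\epsilon\in(0,1]$, any $n$ and any $m$, Algorithm~\ref{alg:det} has distortion at most $2+\epsilon$ and makes $\cO(\epsilon^{-3}\log(2/\epsilon)\log^2(n/\epsilon))$ queries per agent. If all values are known to lie in $\{0,1\}$, then $\cO(\epsilon^{-2}\log(2/\epsilon)\log n)$ deterministic queries per agent suffice.
\end{theorem}

\begin{algorithm}[H]\caption{Deterministic Personalized Probing}\label{alg:det}
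\begin{algorithmic}[1]
\STATE Query each agent on her favorite alternative and define the levels by Eq~\eqref{eq:levels}.
\STATE Let $T=\ceil{\ln(2nL)/\delta^2}$ and $K=\ceil{1/\delta}$. Initialize $B_{ij}^1=V/(nL)$ for all $i,j$.
\FOR{$t=1,\ldots,T$}
\STATE let $s^t_{ij}=B^t_{ij}/w_j$ for all $i,j$, and compute a lottery $p^t$ that is balanced for $s^t$.
\FOR{each agent $i$ and level $j$}
\STATE by binary search, find the largest $\ell\in[K]$ with $\probe(i,p^t,\ell s^t_{ij}/K,\theta_j)=1$, or $\ell=0$ if there is none;
\STATE let $Y^t_{ij}=\ell/K$ and $B_{ij}^{t+1}=B_{ij}^t\,(1+\delta(2Y_{ij}^t-1))$.
\ENDFOR
\ENDFOR
\STATE \textbf{output} an alternative $a_\out$ that maximizes $\sum_i\underline v_i(a)$.
\end{algorithmic}
\end{algorithm}
The binary search runs over $K$ quantiles, so its cost does not depend on $m$. The proof is in Appendix~\ref{app:det}.

\section{Distortion Below 2}
Our mechanisms never locate the place where an agent's values cross a level. The following example shows that a distortion below $2$ requires doing so. \citet{FK26} use a similar pair of agents with opposed preferences for stable matching.

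\begin{example}\label{eg:two}
Let $A=[m]$. Agent $1$ ranks the alternatives in the order $1,\ldots,m$, and agent $2$ ranks them in the reverse order. For a hidden $a^*\in[m]$, let $v_1(a)=\ind{a\leq a^*}$ and $v_2(a)=\ind{a\geq a^*}$. All other agents have value $0$ everywhere and fixed rankings. Then $\SW(a^*)=2$, and every other alternative has welfare $1$.
\end{example}

\begin{theorem}\label{thm:lb-m}
For any $n\geq2$ and any $m$, every randomized $k$-query mechanism has distortion at least $2/(1+4^k/m)$. Hence every constant distortion $D<2$ requires $k=\Omega(\log m)$, and $\QR(n,D)=\infty$.
\end{theorem}
The proof is in Appendix~\ref{app:lb-m}. In particular, the dependency on $m$ in the $(1+\epsilon)$-distortion mechanism of \citet{AFV26} cannot be removed.

\section{Discussion and Open Problems}
We have determined the order of the randomized query complexity of every constant distortion other than $2$, when the number of alternatives is unrestricted. Above $2$ it is $\Theta(\log n)$, so general voting needs no more queries than one-sided matching, up to constant factors. Below $2$ no bound in terms of $n$ exists. We have not treated the boundary case $D=2$, nor optimized the dependency on $\epsilon$. Two further questions remain.

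\paragraph{Derandomization}
Is $\QD(n,D)=\cO(\log n)$ for some constant $D$? Algorithm~\ref{alg:rand} saves a logarithmic factor over Algorithm~\ref{alg:det} because it draws the level after fixing the lottery, so that one probe gives an unbiased estimate for all levels. We do not know a deterministic substitute for this step.

\paragraph{Few alternatives}
Theorem~\ref{thm:rand} and the mechanism of \citet{AFV26} together give constant distortion with $\cO(\log\min\{n,m\})$ queries. The instances behind Theorem~\ref{thm:lb-n} have far more alternatives than agents. We do not know whether randomized mechanisms need $\Omega(\log m)$ queries for large constant distortion when $m\leq n$.

\newpage
\appendix
\section{Technical Lemmas}
\subsection{Rounding values to levels}
\begin{lemma}\label{lmm:round}
For every $v\in[0,V]$,
\[
(1-\delta)v-\frac{\delta V}{n}\leq\sum_{j:\,\theta_j\leq v}w_j\leq v\,,
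\]
where $j$ ranges over $[L]$. Consequently, for every function $u:A\to[0,V]$ and every lottery $p$,
\begin{equation}\label{eq:layer}
\sum_{j=1}^L w_j\,p(\{a\mid u(a)\geq\theta_j\})\leq\E_{a\sim p}[u(a)]\,.
\end{equation}
\end{lemma}
\begin{proof}
If $v<\theta_L$, the sum is empty, and the bounds hold because $\theta_L\leq\delta V/n$. Otherwise the sum telescopes to the largest level that is at most $v$. This level is at least $v/(1+\delta)\geq(1-\delta)v$. For Eq~\eqref{eq:layer}, apply the upper bound with $v=u(a)$ and average over $a\sim p$.
\end{proof}

\subsection{Balanced lotteries}\label{app:balanced}
We use the minimax theorem in the following form~\citep{Sion58}. If $P$ is a compact convex subset of $\R^m$, and $F:P\times P\to\R$ is continuous, convex in its first argument and concave in its second, then $\min_p\max_y F(p,y)=\max_y\min_p F(p,y)$.

\begin{proof}[Proof of Lemma~\ref{lmm:exist}]
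Let $g_i(q):=\sum_j 2w_j(1-q/s_{ij})_+$ for $q\geq 0$. This function is continuous, convex, nonnegative and nonincreasing, and
\[
\int_0^1 g_i(q)\,dq\leq\int_0^\infty g_i(q)\,dq=\sum_j w_js_{ij}\,.
\]
For lotteries $p$ and $y$, define
\[
F(p,y):=\sum_{a\in A}y(a)\sum_{i=1}^n g_i(q_i(a,p))\,.
\]
Since $q_i(a,p)$ is linear in $p$, the function $F$ is continuous, convex in $p$ and linear in $y$.

Fix $y$ and an agent $i$. List the alternatives as $a_1\succ_i\cdots\succ_i a_m$, and let $r_0=0$ and $r_\ell=q_i(a_\ell,y)$. Then $y(a_\ell)=r_\ell-r_{\ell-1}$ and $r_m=1$. As $g_i$ is nonincreasing,
\[
\sum_{a}y(a)\,g_i(q_i(a,y))=\sum_{\ell=1}^m(r_\ell-r_{\ell-1})\,g_i(r_\ell)\leq\int_0^1 g_i(q)\,dq\,.
\]
Summing over $i$ gives $F(y,y)\leq\sum_{i,j}w_js_{ij}$. Hence
\[
\min_p\max_y F(p,y)=\max_y\min_p F(p,y)\leq\max_y F(y,y)\leq\sum_{i,j}w_js_{ij}\,.
\]
Take a minimizer $p$ on the left. Letting $y$ be the point mass at $a$ gives Eq~\eqref{eq:balanced}.
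\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:welfare}]
Fix an optimal alternative $a^*$, and let $S:=\{(i,j)\in[n]\times[L]\mid\theta_j\leq v_i(a^*)\}$. This set is not random. By Lemma~\ref{lmm:round} and $V\leq\OPT$,
\begin{equation}\label{eq:mass}
\sum_{(i,j)\in S}w_j\geq(1-\delta)\OPT-\delta V\geq(1-2\delta)\OPT\,.
\end{equation}
If $(i,j)\in S$, every $b\succeq_i a^*$ has $v_i(b)\geq\theta_j$, and so $q_i(a^*,p^t)\leq c_i(\theta_j,p^t)$. It follows that
\[
\left(1-\frac{q_i(a^*,p^t)}{s^t_{ij}}\right)_+\geq\left(1-\frac{c_i(\theta_j,p^t)}{s^t_{ij}}\right)_+=1-\mu^t_{ij}\,.
\]
Apply Eq~\eqref{eq:balanced} with $a=a^*$, and drop the nonnegative terms outside $S$ from its left-hand side. In every round and for every realization, we get
\[
\sum_{(i,j)\in S}2w_j(1-\mu^t_{ij})\leq\sum_{i,j}w_js^t_{ij}\,.
\]
Now take expectations and average over $t$. By (i) and Eq~\eqref{eq:mass}, the left-hand side becomes at least $(1-4\delta)(1-2\delta)\OPT\geq(1-6\delta)\OPT$. By (ii), the right-hand side becomes at most $2Z+\delta\,\OPT$. Thus $(1-7\delta)\OPT\leq 2Z$. Finally, $7\delta=\epsilon/3$, and $2/(1-\epsilon/3)\leq2+\epsilon$ for $\epsilon\in(0,1]$.
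\end{proof}

\subsection{Budgets}
\begin{lemma}\label{lmm:budget}
Let $B^1\in(0,2V]$ be a constant, let $Y^1,\ldots,Y^T$ be random variables in $[0,1]$, and let $B^{t+1}=B^t(1+\delta(2Y^t-1))$. If $\E[B^tY^t]\leq V$ for all $t$, then
\begin{align}
\frac1T\sum_{t=1}^T\E[B^t]&\leq\frac2T\sum_{t=1}^T\E[B^tY^t]+\frac{B^1}{\delta T}\,,\label{eq:spend}\\
\frac1T\sum_{t=1}^T\E[Y^t]&\leq\frac12+\frac\delta2+\frac{\ln(2V/B^1)}{2\delta T}\,.\label{eq:rate}
\end{align}
\end{lemma}
\begin{proof}
All the budgets are positive, and
\begin{equation}\label{eq:step}
B^{t+1}=(1-\delta)B^t+2\delta B^tY^t\,.
\end{equation}
Summing over $t$ gives $\delta\sum_tB^t=2\delta\sum_tB^tY^t+B^1-B^{T+1}$, which implies Eq~\eqref{eq:spend}.

By Eq~\eqref{eq:step}, $\E[B^{t+1}]\leq(1-\delta)\E[B^t]+2\delta V$, so $\E[B^{T+1}]\leq2V$ by induction. On the other hand, $\ln(1+z)\geq z-z^2$ for $|z|\leq\frac12$, and therefore
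\[
\ln B^{T+1}\geq\ln B^1+\delta\sum_{t=1}^T(2Y^t-1)-\delta^2T\,.
\]
Jensen's inequality gives $\E[\ln B^{T+1}]\leq\ln(2V)$. Taking expectations in the last display and dividing by $2\delta T$ yields Eq~\eqref{eq:rate}.
\end{proof}

\subsection{Choosing the level}
The following regret bound is known~\citep{AB09,ABL14}. We include a proof to make clear that the mean rewards may depend on the entire past, including the current sampling distribution.

\begin{lemma}\label{lmm:bandit}
Let $\cF_1\subseteq\cdots\subseteq\cF_{T+1}$ be finite $\sigma$-fields, let $\beta=\sqrt{2/T}$, and let $\pi^1$ be uniform on $[L]$. For each $t\in[T]$, let $\mu^t\in[0,1]^L$ be $\cF_t$-measurable, and let $(J^t,Y^t)\in[L]\times\{0,1\}$ be $\cF_{t+1}$-measurable with
\[
\Pr(J^t=j\mid\cF_t)=\pi^t_j\,,\qquad\E[Y^t\mid\cF_t,J^t=j]=\mu^t_j\,.
\]
Let $\pi^{t+1}$ be obtained from $(\pi^t,J^t,Y^t)$ as in lines~\ref{line:bandit1}--\ref{line:bandit2} of Algorithm~\ref{alg:rand}. Then this update is well defined, and for every fixed $j^*\in[L]$,
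\[
\sum_{t=1}^T\E[\mu^t_{j^*}-Y^t]\leq\sqrt{8LT}\,.
\]
\end{lemma}
\begin{proof}
Define the potential $\Psi^t:=(\pi^t_{j^*})^{-1/2}+\sum_j(\pi^t_j)^{1/2}$. Then $\Psi^1=2\sqrt L$ and $\Psi^t\geq0$.

Fix a round and drop the superscript $t$. Let $\hat\ell_j:=(1-Y)\ind{J=j}/\pi_j\geq0$, so that $z_j=\pi_j^{-1/2}+\beta\hat\ell_j$. On $[0,\min_jz_j)$, the function $x\mapsto\sum_j(z_j-x)^{-2}$ is continuous and strictly increasing. It is at most $1$ at $x=0$ and tends to infinity at the right endpoint. So $\lambda$ exists and is unique, and all entries of $\pi^{t+1}$ are positive.

Consider
\[
G(x):=\beta\sum_j\pi_j\hat\ell_j-x+\sum_j\left(\frac1{z_j-x}-\sqrt{\pi_j}\right)\,.
\]
Since $(\pi_j^{t+1})^{-1/2}=z_j-\lambda$ and $\sum_j\pi_j\hat\ell_j=1-Y$, we have
\begin{equation}\label{eq:potential}
\Psi^{t+1}-\Psi^t=\beta\hat\ell_{j^*}-\beta(1-Y)+G(\lambda)\,.
\end{equation}
On $[0,\lambda]$ we have $G'(x)=-1+\sum_j(z_j-x)^{-2}\leq0$. Hence, with $u_j:=\beta\sqrt{\pi_j}\,\hat\ell_j\geq0$,
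\[
G(\lambda)\leq G(0)=\sum_j\sqrt{\pi_j}\left(u_j+\frac1{1+u_j}-1\right)=\sum_j\frac{\sqrt{\pi_j}\,u_j^2}{1+u_j}\leq\beta^2\sum_j\pi_j^{3/2}\hat\ell_j^{\,2}\,.
\]
Conditional on $\cF_t$, the mean of $\hat\ell_j$ is $1-\mu_j$, and the mean of $\hat\ell_j^{\,2}$ is at most $1/\pi_j$. Also $\sum_j\sqrt{\pi_j}\leq\sqrt L$. So Eq~\eqref{eq:potential} gives
\[
\beta\,\E[\mu^t_{j^*}-Y^t]\leq\E[\Psi^t-\Psi^{t+1}]+\beta^2\sqrt L\,.
\]
Summing over $t$ and dividing by $\beta$, we obtain the bound $2\sqrt L/\beta+\beta T\sqrt L=\sqrt{8LT}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rand}}\label{app:rand}
\begin{proof}
Each agent is queried at most $1+T=\cO(L/\delta^2)=\cO(\epsilon^{-3}\log(n/\epsilon))$ times. All budgets and all probabilities $\pi^t_{ij}$ are positive, so line~\ref{line:scales} is well defined by Lemma~\ref{lmm:exist}. Fix the valuations and the rankings, and let
\[
Z:=\E[\SW(a_\out)]=\frac1T\sum_{t=1}^T\sum_{i=1}^n\E\big[\E_{a\sim p^t}[v_i(a)]\big]\,.
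\]
It suffices to verify conditions (i) and (ii) of Lemma~\ref{lmm:welfare} for this $Z$. Since $L\geq1+\ln n$, our choice of $T$ satisfies
\begin{equation}\label{eq:T}
\sqrt{8LT}\leq\delta T\,,\qquad\ln(2n)\leq\delta^2T\,,\qquad1\leq\delta^2T\,.
\end{equation}

\paragraph{One round}
Let $\cF_t$ be generated by the levels drawn and the probe outcomes of all agents before round $t$. It is finite, and it determines $B_i^t$, $\pi_i^t$, $s^t$, $p^t$ and $\mu^t_{ij}$. Conditional on $\cF_t$ and on agent $i$ drawing level $j$ in line~\ref{line:probe}, Eq~\eqref{eq:probe} shows that $Y_i^t=1$ with probability $\mu^t_{ij}$. We have $B_i^t\pi^t_{ij}=w_js^t_{ij}$ and $s^t_{ij}\mu^t_{ij}\leq c_i(\theta_j,p^t)$. Together with Eq~\eqref{eq:layer} for $u=v_i$, this gives
\begin{equation}\label{eq:income}
\E[B_i^tY_i^t\mid\cF_t]=\sum_jB_i^t\pi^t_{ij}\mu^t_{ij}\leq\sum_jw_j\,c_i(\theta_j,p^t)\leq\E_{a\sim p^t}[v_i(a)]\leq V\,.
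\end{equation}
In particular, Lemma~\ref{lmm:budget} applies to every agent, with $B^1=V/n$.

\paragraph{Success rates}
Fix an agent $i$. By Eq~\eqref{eq:rate} and Eq~\eqref{eq:T},
\[
\frac1T\sum_t\E[Y_i^t]\leq\frac12+\frac\delta2+\frac{\ln(2n)}{2\delta T}\leq\frac12+\delta\,.
\]
For every level $j$, Lemma~\ref{lmm:bandit} and Eq~\eqref{eq:T} then give
\[
\frac1T\sum_t\E[\mu^t_{ij}]\leq\frac1T\sum_t\E[Y_i^t]+\frac{\sqrt{8LT}}{T}\leq\frac12+2\delta\,.
\]
This is condition (i).

\paragraph{Total budget}
Note that $\sum_jw_js^t_{ij}=B_i^t$. Summing Eq~\eqref{eq:spend} over the agents, and applying Eq~\eqref{eq:income} and Eq~\eqref{eq:T}, we get
\[
\frac1T\sum_t\E\Big[\sum_{i,j}w_js^t_{ij}\Big]\leq\frac2T\sum_t\sum_i\E[B_i^tY_i^t]+\frac{V}{\delta T}\leq2Z+\delta V\,.
\]
This is condition (ii). Lemma~\ref{lmm:welfare} now yields $\OPT\leq(2+\epsilon)\E[\SW(a_\out)]$.
\end{proof}

\paragraph{Discussion of the proof}
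\begin{itemize}
\item The proof takes no union bound over the alternatives. The only statement about all of them is Eq~\eqref{eq:balanced}, which holds by construction. The bandit algorithms learn over the levels, whose number does not depend on $m$.
\item The minimax regret rate is needed for the tight bound. A regret of order $\sqrt{LT\log L}$, as given by exponential weights, would cost an extra factor of $\log\log n$ in the number of queries.
\item The guarantee can be made to hold with high probability. We have $\SW(a_\out)\leq\OPT$ and $\frac1{2+\epsilon}-\frac1{2+2\epsilon}\geq\frac\epsilon{12}$. So one run has welfare at least $\OPT/(2+2\epsilon)$ with probability at least $\epsilon/12$. Make $\ceil{12\ln(1/\eta)/\epsilon}$ independent runs, query every agent on each output, and keep the best output. Its welfare is at least $\OPT/(2+2\epsilon)$ with probability at least $1-\eta$.
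\end{itemize}

\section{Proof of Theorem~\ref{thm:lb-n}}\label{app:lb-n}
\begin{proof}
Let $h=\floor{\log_Rn}$ and $N=R^h\leq n$. The claim is trivial for $h=0$, so assume $h\geq1$. Consider any randomized $k$-query mechanism with distortion at most $D$ on the following set of alternatives.

\paragraph{Construction of the alternatives, rankings and valuations}
\begin{itemize}
\item An alternative is a map $a:[N]\to\{0,1,\ldots,h\}$ with $|a^{-1}(j)|\leq N/R^j$ for every $j\in[h]$.
\item Agent $i\in[N]$ ranks the alternatives in decreasing order of $a(i)$, with ties broken in a fixed order. The other $n-N$ agents have value $0$ everywhere and fixed rankings.
\item For $i\in[N]$ and $j\in[h]$, draw independent bits $\xi_{ij}$ with $\Pr(\xi_{ij}=1)=R^{-j}$. Let $v_i(a)=0$ if $a(i)=0$, and let $v_i(a)=R^{j-1+\xi_{ij}}$ if $a(i)=j\geq1$. These values are consistent with the rankings for every outcome of the bits.
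\end{itemize}

\paragraph{Optimal welfare}
Say that agent $i$ has type $j$ if $j$ is the largest index with $\xi_{ij}=1$. Types are independent across agents, and type $j$ has probability at least $R^{-j}(1-\sum_{\ell\geq2}R^{-\ell})\geq R^{-j}/2$. For each $j\in[h]$, split $[N]$ into $N/R^j$ blocks of size $R^j$. A block contains an agent of type $j$ with probability at least $1-e^{-1/2}>1/3$. Assign $j$ to one such agent in each block that has one, and assign $0$ to all agents left unassigned at the end. An agent has at most one type, so this defines an alternative. Each agent assigned $j$ has value $R^j$ for it. Therefore $\E[\OPT]\geq Nh/3$.

\paragraph{Welfare of the mechanism}
Fix the internal randomness of the mechanism. A query reveals at most one bit $\xi_{ij}$, and nothing else. Conditional on the answers so far, the unrevealed bits keep their original distribution. When $a(i)=j\geq1$, we have $v_i(a)\leq R^{j-1}+R^j\xi_{ij}$. Hence
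\[
\SW(a_\out)\leq\sum_{j=1}^h\frac N{R^j}\,R^{j-1}+\sum_{(i,j)\text{ revealed}}R^j\xi_{ij}+\sum_{\substack{(i,j)\text{ unrevealed}\\ a_\out(i)=j}}R^j\xi_{ij}\,.
\]
The first sum equals $Nh/R$. The second has at most $Nk$ terms, each with conditional mean $1$ just before its bit is revealed. The third has at most $N$ terms, each with conditional mean $1$ given all the answers. Averaging also over the internal randomness, we get $\E[\SW(a_\out)]\leq N(h/R+k+1)$.

The distortion guarantee holds for each outcome of the bits, and thus on average. Since $R\geq6D$,
\[
\frac h3\leq D\left(\frac hR+k+1\right)\leq\frac h6+D(k+1)\,,
\]
which gives $k\geq\frac h{6D}-1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}
\begin{proof}
By Eq~\eqref{eq:probe}, the probe with index $\ell\in[K]$ succeeds exactly when $\ell/K\leq\mu^t_{ij}$. So binary search is valid and takes at most $\ceil{\log_2(K+1)}$ probes, and
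\begin{equation}\label{eq:estimate}
\mu^t_{ij}-\delta\leq Y^t_{ij}\leq\mu^t_{ij}\,.
\end{equation}
Each agent is queried at most $1+TL\ceil{\log_2(K+1)}=\cO(\epsilon^{-3}\log(2/\epsilon)\log^2(n/\epsilon))$ times.

Let $\underline v_i$ denote the lower bounds at the end of the run, and let $Z:=\max_a\sum_i\underline v_i(a)$. Then $Z\leq\SW(a_\out)$. We verify the two conditions of Lemma~\ref{lmm:welfare} for this $Z$.

\paragraph{One round}
Suppose that $Y^t_{ij}>0$. Then the binary search made a successful probe at quantile $Y^t_{ij}s^t_{ij}$. That is, it queried an alternative $b$ with $q_i(b,p^t)\geq Y^t_{ij}s^t_{ij}$ and $v_i(b)\geq\theta_j$. Every $a\succeq_ib$ has $\underline v_i(a)\geq\theta_j$, and hence
\[
B^t_{ij}Y^t_{ij}=w_js^t_{ij}Y^t_{ij}\leq w_j\,p^t(\{a\mid\underline v_i(a)\geq\theta_j\})\leq V\,.
\]
These inequalities also hold when $Y^t_{ij}=0$. So Lemma~\ref{lmm:budget} applies to every pair $(i,j)$, with $B^1=V/(nL)$. Moreover, Eq~\eqref{eq:layer} for $u=\underline v_i$ gives
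\begin{equation}\label{eq:income-det}
\sum_{i,j}B^t_{ij}Y^t_{ij}\leq\E_{a\sim p^t}\Big[\sum_i\underline v_i(a)\Big]\leq Z\,.
\end{equation}

\paragraph{Success rates and total budget}
We have $\delta^2T\geq\ln(2nL)\geq1$. By Eq~\eqref{eq:rate}, $\frac1T\sum_tY^t_{ij}\leq\frac12+\delta$, and then Eq~\eqref{eq:estimate} gives condition (i). Summing Eq~\eqref{eq:spend} over all pairs and applying Eq~\eqref{eq:income-det}, we get
\[
\frac1T\sum_t\sum_{i,j}w_js^t_{ij}=\frac1T\sum_t\sum_{i,j}B^t_{ij}\leq2Z+\frac V{\delta T}\leq2Z+\delta V\,,
\]
which is condition (ii). Hence $\OPT\leq(2+\epsilon)Z\leq(2+\epsilon)\SW(a_\out)$.

\paragraph{Binary values}
If all values lie in $\{0,1\}$, run the algorithm with the single level $\theta_1=w_1=V=1$ in place of Eq~\eqref{eq:levels}. Lemma~\ref{lmm:round} then holds for $v\in\{0,1\}$, and these are the only values to which it is applied. The rest of the proof is unchanged with $L=1$, and the number of queries per agent is $\cO(\epsilon^{-2}\log(2/\epsilon)\log n)$.
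\end{proof}

\section{Proof of Theorem~\ref{thm:lb-m}}\label{app:lb-m}
\begin{proof}
Take the instance of Example~\ref{eg:two} with $a^*$ uniform on $[m]$. The rankings do not depend on $a^*$. Fix the internal randomness of the mechanism. Only the answers of agents $1$ and $2$ depend on $a^*$. There are at most $2k$ of these answers, and each is $0$ or $1$. So the mechanism has at most $4^k$ possible outputs, and $\Pr(a_\out=a^*)\leq4^k/m$. This bound remains true after averaging over the internal randomness. Therefore, for some fixed $a^*$, we have $\E[\SW(a_\out)]\leq1+4^k/m$ while $\OPT=2$.

If the distortion is at most $D<2$, it follows that $k\geq\frac12\log_2\frac{(2-D)m}{D}$, which is unbounded in $m$.
\end{proof}

\end{document}
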